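# A short convergence proof for the contraction algorithm with two inertial extrapolations for the variational inclusion problem

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Suantai, Cholamjiak, Inkrong and Kesornprom proposed a contraction algorithm with an adaptive stepsize and two summable inertial parameters. They showed that it converges weakly to a zero of the sum of a maximally monotone operator and a monotone Lipschitz mapping on a real Hilbert space, provided that a zero exists. We give a short proof of this theorem under the same hypotheses. One elementary inequality for a forward-backward step is used twice: at the iterates it gives descent, and at a weak cluster point it shows that the point is a solution. No theorem on the maximality of a sum and no auxiliary lemma on real sequences is needed.

*2020 Mathematics Subject Classification.* 47H05, 47J25, 65K15.

*Key words and phrases.* variational inclusion problem, contraction algorithm, inertial method, adaptive stepsize, weak convergence.

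## 1. Introduction

Throughout, $H$ is a real Hilbert space, $A:H\to 2^H$ is maximally monotone, and $f:H\to H$ is monotone and Lipschitz continuous. The variational inclusion problem (VIP) asks for $x^*\in H$ with

$$0\in A(x^*)+f(x^*). \tag{1.1}$$

Its solution set is denoted by $\Phi$. Splitting methods for (1.1) use only evaluations of $f$ and of the resolvents $J_t^A=(I+tA)^{-1}$, $t>0$.

In 1999, Solodov and Svaiter [14] combined an inexact proximal step with a projection onto a hyperplane separating the iterate from the solutions. In 2001, Alvarez and Attouch [1] added an inertial term to the proximal point algorithm. In 2014, Cai, Gu and He [6] analysed projection and contraction methods for variational inequalities. In 2018, Zhang and Wang [17] treated (1.1) by the iteration

$$y_k=J^A_{\lambda_k}(x_k-\lambda_kf(x_k)),\qquad x_{k+1}=x_k-\gamma\frac{\langle x_k-y_k,d_k\rangle}{\|d_k\|^2}\,d_k,$$

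where $d_k=x_k-y_k-\lambda_k(f(x_k)-f(y_k))$ and $\gamma\in(0,2)$.

In 2024, Suantai et al. [15] equipped this iteration with two inertial terms and the adaptive stepsize of Hieu, Anh and Muu [11]. Their main result [15, Theorem 3.1] gives weak convergence when $\Phi\ne\emptyset$ and the inertial parameters are nonnegative and summable. Its proof uses two lemmas on recursive inequalities, separate estimates for the numerator and denominator of the step length, and the maximal monotonicity of $A+f$ [4].

The closest concise analyses known to us concern neighbouring algorithms. Giselsson [9] treats projection corrections without inertia. Bùi and Combettes [5] allow inertia, but they project the current iterate rather than the extrapolated point. In 2026, Babu et al. [2] studied a contraction method with one inertial term and a line search. Applied to (1.1), all three arguments identify weak cluster points through the maximality of $A+f$; see [9, Proposition 6], [5, Theorem 4.2] and [2, Lemma 6].

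Here we prove [15, Theorem 3.1] without that ingredient. We take one forward-backward step from the cluster point itself, and the inequality already used for descent forces this step to be stationary. The same inequality bounds the step length and controls both residuals, while a running maximum handles the two inertial terms together.

Several ideas are borrowed. The separating hyperplane goes back at least to [14], and the inequality of Lemma 2.1, with its consequence $\beta_k\ge 1/2$, is familiar from projection and contraction methods; compare [6]. Inertia is treated as a summable perturbation in [8]. The product bound in Lemma 3.3 follows the idea of [10, 15], and adding the tail of a series is a standard quasi-Fejér device [7]. The test at the cluster point is a forward-backward version of Minty's classical resolvent argument [12], and the uniqueness argument is Opial's [13]. Our contribution is to arrange the proof so that Lemma 2.1 supplies all the required information about the operators.

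Section 2 contains that lemma and Section 3 proves the theorem. Section 4 shows by an example that descent may fail at the start of the iteration. Section 5 records two consequences, and Section 6 compares the proof with the original one.

## 2. Preliminaries and lemmas

We write $\to$ for norm convergence and $\rightharpoonup$ for weak convergence. An operator $B:H\to2^H$ is *monotone* if $\langle x-y,u-v\rangle\ge0$ whenever $u\in B(x)$ and $v\in B(y)$. It is *maximally monotone* if, in addition, it has no proper monotone extension. Adding the defining inequalities shows that $A+f$ is monotone.

Apart from basic facts about weak convergence, such as the weak sequential compactness of closed balls, we use only Minty's theorem [12]: for every $t>0$ and $x\in H$ there is exactly one $y=J_t^A(x)$ with $x-y\in tA(y)$. This is already needed to define the algorithm.

**Lemma 2.1.** *For $w\in H$ and $t>0$, put*

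$$y=J_t^A(w-tf(w)),\qquad d=w-y-t(f(w)-f(y)).$$

*Then $d/t\in(A+f)(y)$. If moreover $t\|f(w)-f(y)\|\le\sigma\|w-y\|$ with $\sigma\in(0,1)$, then*

$$2\langle w-y,d\rangle\ge\|d\|^2+(1-\sigma^2)\|w-y\|^2. \tag{2.2}$$

*Proof.* We have $w-tf(w)-y\in tA(y)$, and adding $tf(y)$ gives the inclusion. The additional hypothesis says that $\|(w-y)-d\|^2\le\sigma^2\|w-y\|^2$. Expanding the left side gives (2.2). □

## 3. Main results

The hypotheses and the algorithm are those of [15].

**Condition (i)** $\Phi\neq\emptyset$.

**Condition (ii)** $f$ is monotone and $L$-Lipschitz continuous for some $L>0$.

**Condition (iii)** $A$ is maximally monotone.

**Algorithm 3.1.** *Take $\gamma\in(0,2)$, $\mu\in(0,1)$, $\lambda_1>0$, points $x_{-1},x_0,x_1\in H$, and summable nonnegative sequences $\{\eta_k\}$, $\{\delta_k\}$. For $k\ge1$, set*

$$
\begin{aligned}
w_k&=x_k+\eta_k(x_k-x_{k-1})+\delta_k(x_{k-1}-x_{k-2}),\\
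y_k&=J^A_{\lambda_k}(w_k-\lambda_kf(w_k)),\\
d_k&=w_k-y_k-\lambda_k(f(w_k)-f(y_k)),\\
x_{k+1}&=w_k-\gamma\beta_kd_k,
\end{aligned}
$$

*where $\phi_k=\langle w_k-y_k,d_k\rangle$, $\beta_k=\phi_k/\|d_k\|^2$, and*

$$
\lambda_{k+1}=\begin{cases}\min\left\{\dfrac{\mu\|w_k-y_k\|}{\|f(w_k)-f(y_k)\|},\ \lambda_k\right\}&\text{if } f(w_k)\ne f(y_k),\\[2mm] \lambda_k&\text{otherwise.}\end{cases}
$$

The initial stepsize is called $\lambda_0$ in [15]. When $d_k=0$, the value of $\beta_k$ does not affect $x_{k+1}$, and we take $\beta_k=1$. Thus $\beta_k\|d_k\|^2=\phi_k$ for every $k$.

**Remark 3.1.** The stepsizes are nonincreasing and bounded below by $\min\{\lambda_1,\mu/L\}>0$, so $\lambda_k/\lambda_{k+1}\to1$. Fix $\sigma\in(\mu,1)$. There is then $N\ge1$ such that, for $k\ge N$,

$$\lambda_k\|f(w_k)-f(y_k)\|\le\frac{\mu\lambda_k}{\lambda_{k+1}}\|w_k-y_k\|\le\sigma\|w_k-y_k\|.$$

Lemma 2.1 therefore gives

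$$2\phi_k\ge\|d_k\|^2+(1-\sigma^2)\|w_k-y_k\|^2\qquad(k\ge N). \tag{3.3}$$

In particular, $\phi_k\ge0$ and $\beta_k\ge1/2$ for $k\ge N$.

**Lemma 3.2.** *Under Conditions (i)–(iii), for every $p\in\Phi$ and $k\ge N$,*

$$\|x_{k+1}-p\|^2\le\|w_k-p\|^2-\tfrac12\gamma(2-\gamma)\phi_k. \tag{3.4}$$

*Proof.* Since $d_k/\lambda_k\in(A+f)(y_k)$ and $0\in(A+f)(p)$, monotonicity gives $\langle y_k-p,d_k\rangle\ge0$, that is, $\langle w_k-p,d_k\rangle\ge\phi_k$. As $\beta_k\ge1/2$ and $\phi_k\ge0$, the claim follows from

$$
\begin{aligned}
\|x_{k+1}-p\|^2&=\|w_k-p\|^2-2\gamma\beta_k\langle w_k-p,d_k\rangle+\gamma^2\beta_k\phi_k\\
&\le\|w_k-p\|^2-\gamma(2-\gamma)\beta_k\phi_k. \qquad\square
\end{aligned}
$$

**Lemma 3.3.** *Under Conditions (i)–(iii), $\{\|x_k-p\|\}$ converges for every $p\in\Phi$. Moreover, $d_k\to0$ and $x_k-y_k\to0$.*

*Proof.* Put $a_k=\|x_k-p\|$, $M_k=\max_{-1\le j\le k}a_j$ and $\varepsilon_k=2(\eta_k+\delta_k)$. The triangle inequality gives $\|w_k-x_k\|\le\varepsilon_kM_k$, so (3.4) yields

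$$a_{k+1}\le\|w_k-p\|\le a_k+\varepsilon_kM_k\qquad(k\ge N). \tag{3.5}$$

Hence $M_{k+1}\le(1+\varepsilon_k)M_k$ for $k\ge N$, and so $M_k\le M:=M_N\exp\big(\sum_j\varepsilon_j\big)<\infty$. In particular, $w_k-x_k\to0$.

By (3.5), the nonnegative sequence $a_k+M\sum_{j\ge k}\varepsilon_j$ is nonincreasing for $k\ge N$. Thus $\{a_k\}$ converges, and $\|w_k-p\|$ has the same limit. Now (3.4) gives $\phi_k\to0$, and (3.3) gives $d_k\to0$ and $w_k-y_k\to0$. Therefore $x_k-y_k\to0$. □

**Theorem 3.1** ([15, Theorem 3.1]). *Under Conditions (i)–(iii), the iterates $x_k$ of Algorithm 3.1 converge weakly to an element of $\Phi$.*

*Proof.* By Lemma 3.3, $\{x_k\}$ is bounded. Let $z$ be any weak sequential cluster point, say $x_{k_i}\rightharpoonup z$. Then also $y_{k_i}\rightharpoonup z$. Take one forward-backward step from $z$ with stepsize $t=\mu/L$:

$$y=J_t^A(z-tf(z)),\qquad d=z-y-t(f(z)-f(y)).$$

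The inclusion in Lemma 2.1 and the monotonicity of $A+f$ give

$$\Big\langle y_{k_i}-y,\ \frac{d_{k_i}}{\lambda_{k_i}}-\frac dt\Big\rangle\ge0.$$

The first factor converges weakly to $z-y$. The second converges strongly to $-d/t$, because $d_k\to0$ and $\inf_k\lambda_k>0$. Hence $\langle z-y,d\rangle\le0$. Since $t\|f(z)-f(y)\|\le\mu\|z-y\|$, inequality (2.2) gives

$$\|d\|^2+(1-\mu^2)\|z-y\|^2\le2\langle z-y,d\rangle\le0.$$

So $d=0$ and $y=z$, and the inclusion $d/t\in(A+f)(y)$ says that $z\in\Phi$.

Let $z'$ also be a weak sequential cluster point. Both $z$ and $z'$ lie in $\Phi$, so by Lemma 3.3 the sequence

$$2\langle x_k,z-z'\rangle=\|x_k-z'\|^2-\|x_k-z\|^2+\|z\|^2-\|z'\|^2$$

converges. Passing to the two subsequences gives $\langle z,z-z'\rangle=\langle z',z-z'\rangle$, whence $z=z'$. The bounded sequence $\{x_k\}$ thus has exactly one weak sequential cluster point, and $x_k\rightharpoonup z\in\Phi$. □

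## 4. Numerical example

The restriction $k\ge N$ in Lemma 3.2 cannot be dropped. Let $H=\mathbb R$, $A=0$ and $f(x)=x$, so that $\Phi=\{0\}$. Choose $x_{-1}=x_0=x_1=1$, $\lambda_1=2$ and $\gamma=3/2$. Then

$$w_1=1,\qquad y_1=-1,\qquad d_1=-2,\qquad\beta_1=-1,\qquad x_2=-2.$$

The first step doubles the distance to the solution, and (3.4) would read $4\le5/2$.

The descent estimate in [15, Lemma 3.7] is stated without a restriction on $k$, and here it would read $4\le-2$. Its derivation needs $\beta_k\ge0$. By Remark 3.1 this fails for at most finitely many $k$, so the theorem is unaffected.

## 5. Applications

**5.1. Convex minimization problem.** Let $g:H\to(-\infty,+\infty]$ be proper, convex and lower semicontinuous. Let $h:H\to\mathbb R$ be convex and differentiable with Lipschitz gradient. Then $\partial g$ is maximally monotone, $J_t^{\partial g}=\operatorname{Prox}_{tg}$, $\nabla h$ is monotone, and the zeros of $\partial g+\nabla h$ are the minimizers of $g+h$ [3]. If a minimizer exists, Algorithm 3.1 with $A=\partial g$ and $f=\nabla h$ therefore converges weakly to one. This is the application considered in [15, Section 5].

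**5.2. More inertial terms.** Multi-step inertial contraction methods are studied in [16]. The proof above uses the definition of $w_k$ only through the bound $\|w_k-x_k\|\le\varepsilon_kM_k$ with $\sum_k\varepsilon_k<\infty$. Under Conditions (i)–(iii), Theorem 3.1 consequently remains true for

$$w_k=x_k+\sum_{j=0}^k\theta_{k,j}(x_j-x_{j-1}),\qquad\theta_{k,j}\in\mathbb R,\qquad\sum_{k\ge1}\sum_{j=0}^k|\theta_{k,j}|<\infty.$$

The only change is to take $\varepsilon_k=2\sum_{j=0}^k|\theta_{k,j}|$ in Lemma 3.3.

## 6. Conclusions

We have proved the weak convergence theorem of [15] under its original hypotheses and for its whole range of parameters. The table shows what replaces each part of the original argument.

| Step | In [15] | Here |
|---|---|---|
| Separation from $\Phi$ | Firm nonexpansiveness, (3.21)–(3.26) | The inclusion in Lemma 2.1 |
| Step length and residuals | Separate estimates, (3.35)–(3.39) | Inequality (2.2) |
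| Inertial terms | Expansion (3.28) and Lemmas 2.3 and 3.5 | The running maximum in (3.5) |
| Cluster points are solutions | Maximality of $A+f$ and (3.42)–(3.47) | Lemma 2.1 at the cluster point |

The last replacement also removes the dependence on a sum theorem, which is shared by the related analyses [2, 5, 9] when they are applied to (1.1).

## References

[1] Alvarez, F.; Attouch, H. An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping. *Set-Valued Anal.* **9** (2001), 3–11.

[2] Babu, F.; Irfan, S. S.; Yao, J.-C.; Zhao, X. Non-Lipschitz inertial contraction-type method for monotone variational inclusion problems. arXiv:2604.07241 (2026).

[3] Bauschke, H. H.; Combettes, P. L. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed. Springer, 2017.

[4] Brézis, H. *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*. North-Holland, 1973.

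[5] Bùi, M. N.; Combettes, P. L. Warped proximal iterations for monotone inclusions. *J. Math. Anal. Appl.* **491** (2020), 124315. Numbering as in arXiv:1908.07077.

[6] Cai, X.; Gu, G.; He, B. On the $O(1/t)$ convergence rate of the projection and contraction methods for variational inequalities with Lipschitz continuous monotone operators. *Comput. Optim. Appl.* **57** (2014), 339–363.

[7] Combettes, P. L. Quasi-Fejérian analysis of some optimization algorithms. In *Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications*, Elsevier, 2001, 115–152.

[8] Dong, Q.-L.; Gibali, A.; Jiang, D.; Tang, Y. Bounded perturbation resilience of extragradient-type methods and their applications. *J. Inequal. Appl.* (2017). arXiv:1711.01937.

[9] Giselsson, P. Nonlinear forward-backward splitting with projection correction. *SIAM J. Optim.* **31** (2021), 2199–2226. Numbering as in arXiv:1908.07449.

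[10] Hanjing, A.; Suantai, S. A fast image restoration algorithm based on a fixed point and optimization method. *Mathematics* **8** (2020), no. 3, 378.

[11] Hieu, D. V.; Anh, P. K.; Muu, L. D. Modified forward-backward splitting method for variational inclusions. *4OR* **19** (2021), 127–151.

[12] Minty, G. J. Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.* **29** (1962), 341–346.

[13] Opial, Z. Weak convergence of the sequence of successive approximations for nonexpansive mappings. *Bull. Amer. Math. Soc.* **73** (1967), 591–597.

[14] Solodov, M. V.; Svaiter, B. F. A hybrid projection-proximal point algorithm. *J. Convex Anal.* **6** (1999), 59–70.

[15] Suantai, S.; Cholamjiak, P.; Inkrong, P.; Kesornprom, S. A fast contraction algorithm using two inertial extrapolations for variational inclusion problem and data classification. *Carpathian J. Math.* **40** (2024), no. 3, 737–752.

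[16] Zhang, C.; Dong, Q. L.; Chen, J. Multi-step inertial proximal contraction algorithms for monotone variational inclusion problems. *Carpathian J. Math.* **36** (2020), no. 1, 159–177.

[17] Zhang, C.; Wang, Y. Proximal algorithm for solving monotone variational inclusion. *Optimization* **67** (2018), 1197–1209.
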